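# An Elementary Proof of the Convergence Rate in Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dolado and Gonzalo (2021) showed that minimizing the check loss estimates the factors and loadings of a quantile factor model at the average rate $\min\{\sqrt N,\sqrt T\}$, without moment conditions on the errors. We give a short proof of this theorem for the same estimator and under the same assumptions. A scalar inequality bounds the objective from below by finitely many affine functions, indexed by rank-one matrices. Hoeffding's inequality and one union bound control all of them at once. The proof needs no chaining, symmetrization, contraction principle, preliminary consistency or localization. It gives an explicit finite-sample bound, and also the consistency of both criteria that those authors propose for the number of factors.

## 1 Introduction

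Since Chamberlain and Rothschild (1983), approximate factor models have been a standard description of co-movement in large panels. Bai and Ng (2002) showed that, with $N$ units and $T$ periods, principal components recover the factors at the average rate $L_{NT}=\min\{\sqrt N,\sqrt T\}$. Chen, Dolado and Gonzalo (2021; CDG hereafter) moved the factor structure from the conditional mean to a conditional quantile. Their estimator, Quantile Factor Analysis (QFA), minimizes the check loss. Their central result, Theorem 1, states that QFA attains the same rate even if the errors have no moments.

The difficulty in that theorem is that the check loss is piecewise linear, so its curvature appears only after taking expectations. Existing proofs therefore show that the sample objective is uniformly close to its expectation. To obtain the exact rate, they do so on shrinking neighborhoods of the true parameter, using covers at every scale.

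Our starting point is that only a lower bound on the objective is needed, and a convex function lies above each of its tangents. A tangent at a matrix $Y$ is affine in the estimation error, so its random part is controlled by a spectral norm, as in least squares. Moreover, $Y$ does not have to be close to the estimation error. It only has to be well correlated with it, and a fixed finite set of rank-one matrices always contains such a $Y$.

The contributions of the paper are as follows:

1. We prove Theorem 1 of CDG in full. The only results quoted without proof are the inequalities of Hoeffding and Weyl.
2. We obtain an explicit bound on the error in the common component, valid for all $N,T$ with probability at least $1-e^{-3(N+T)}$.
3. We derive the consistency of both selection criteria of CDG (their Theorems 2 and 3) from the same lower bound.

**Related literature**

CDG first prove consistency. They then combine a quadratic bound on the expected loss with local packing numbers and a chaining inequality (see their Remark 1.1). The most recent proof we know of is that of Liu (2026), who allows for dependent errors. It uses a curvature bound, an entropy bound for low-rank matrices, Dudley's inequality and peeling.

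A second line of work studies nuclear-norm penalized estimators with robust losses; see Elsener and van de Geer (2018), Belloni et al. (2019) and Feng (2019). The usual tools for such losses are symmetrization and the contraction theorem of Ledoux and Talagrand (1991). Convexity allows peeling to be replaced by rescaling to a sphere, as in Chinot et al. (2018) and Feng (2019). These tools can also be assembled into a proof of the theorem of CDG, whose last probabilistic step bounds the spectral norm of a random sign matrix. Our proof keeps only the net argument behind that last step. Remark 1.2 compares the three routes.

Several of our ingredients are classical. The integral form of the check loss is that of Knight (1998). Controlling a random convex function from finitely many points is the idea of the convexity lemma in Pollard (1991). The net argument is the textbook one (Vershynin 2018, Section 4.4). The passage from common components to factors is the argument of Davis and Kahan (1970), in the form given by Yu et al. (2015). What we have not found in earlier work is the use of affine lower bounds indexed by rank-one matrices, in Lemma 1 and Proposition 1 below.

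**Structure of the Paper**

Section 2 recalls the model and gives two examples that motivate the proof. Section 3 states the results and discusses them. Section 4 concludes. Complete proofs are in the Appendix; that of Theorem 1 occupies Sections A.1 and A.2.

**Notations**

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the spectral norm, and $\langle A,D\rangle=\sum_{i,t}A_{it}D_{it}$. Throughout, $n=N+T$, so that $n/(NT)\le 2/L_{NT}^2$. The singular value decomposition of $D$ gives

$$|\langle A,D\rangle|\le \operatorname{rank}(D)\,\|A\|_{op}\|D\|_{op}. \tag{1}$$

## 2 The Model and Two Motivating Examples

### 2.1 Quantile Factor Models

Fix $\tau\in(0,1)$ and an integer $r\ge1$. The data satisfy

$$X_{it}=\lambda_{0i}'f_{0t}+u_{it},\qquad P[u_{it}\le 0]=\tau,\qquad i\le N,\ t\le T,$$

with $\lambda_{0i},f_{0t}\in\mathbb R^r$. As in CDG, loadings and factors are treated as parameters, and all probabilities are conditional on $\{f_{0t}\}$. Let $\Lambda_0$ and $F_0$ be the matrices with rows $\lambda_{0i}'$ and $f_{0t}'$. Let $\mathsf F_{it}$ be the distribution function of $u_{it}$, and let $\rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u$.

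### 2.2 Examples

**Example 1. Least squares.** Let $\Delta$ be the difference between the rank-$r$ least-squares fit and $\Lambda_0F_0'$, and let $U=(u_{it})$. Comparing the objective at the fit and at the truth, and using (1), gives

$$\|\Delta\|_{op}^2\le\|\Delta\|^2\le2\langle U,\Delta\rangle\le 4r\|U\|_{op}\|\Delta\|_{op}.$$

Hence $\|\Delta\|_{op}\le4r\|U\|_{op}$. Arguments of this kind are well known (see, e.g., Moon and Weidner 2015). They work because the noise enters linearly in $\Delta$.

**Example 2. Check loss with a uniform error.** Let $u$ be uniform with density $c$ and $\tau$-quantile zero. The convex function $\delta\mapsto\rho_\tau(u-\delta)$ has slope $\psi(\delta)=\mathbf 1\{u\le\delta\}-\tau$. Using the tangent at $0$ to reach a point $y$, and the tangent at $y$ to reach $\delta$, gives

$$\rho_\tau(u-\delta)-\rho_\tau(u)\ge\psi(0)\,y+\psi(y)(\delta-y).$$

For fixed $y$ the right side is affine in $\delta$, as the noise term was in Example 1. For $y$ in the support of $u$ its mean is $cy(\delta-y)$, which equals $c\delta^2/4$ at $y=\delta/2$. So these affine bounds retain the curvature of the expected loss. Lemma 1 reduces general errors to this case.

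## 3 Estimators and their Rates of Convergence

### 3.1 Estimating Factors and Loadings

Let $\mathcal A,\mathcal F\subset\mathbb R^r$. The parameter space $\Theta^r$ consists of the pairs $\theta=(\Lambda,F)$ with rows $\lambda_i\in\mathcal A$ and $f_t\in\mathcal F$ such that

$$F'F/T=\mathbb I_r,\qquad \Lambda'\Lambda/N\ \text{ is diagonal with non-increasing diagonal.}\tag{2}$$

The QFA estimator $\hat\theta=(\hat\Lambda,\hat F)$ is any minimizer over $\Theta^r$ of

$$\mathbb M_{NT}(\theta)=\frac1{NT}\sum_{i,t}\rho_\tau(X_{it}-\lambda_i'f_t).$$

We work under Assumption 1 of CDG, omitting the continuity of the densities, which is not needed.

**Assumption 1.**

(i) *The sets $\mathcal A$ and $\mathcal F$ are compact, and $\theta_0=(\Lambda_0,F_0)\in\Theta^r$. The diagonal entries $\sigma_{N1},\dots,\sigma_{Nr}$ of $\Lambda_0'\Lambda_0/N$ converge to limits $\sigma_1>\dots>\sigma_r>0$.*

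(ii) *The $u_{it}$ have densities which, on each compact set, are bounded below by a positive constant common to all $i,t$.*

(iii) *The $u_{it}$ are mutually independent.*

Choose $B>0$ with $|\lambda'f|\le B/2$ on $\mathcal A\times\mathcal F$, and let $c>0$ be a common lower bound for the densities on $[-B,B]$. Part (ii) is used only through the following consequence:

$$\mathsf F_{it}\text{ is continuous},\qquad \mathsf F_{it}(0)=\tau,\qquad |\mathsf F_{it}(s)-\tau|\ge c|s|\ \text{ for }|s|\le B.\tag{3}$$

**Theorem 1.** *Let Assumption 1 hold. With probability at least $1-e^{-3(N+T)}$,*

$$\|\hat\Lambda\hat F'-\Lambda_0F_0'\|_{op}\le \frac{192\,r}{c}\sqrt{N+T}.\tag{4}$$

*Moreover, there is a diagonal matrix $\mathsf S$ with diagonal entries $\pm1$ such that, as $N,T\to\infty$,*

$$\|\hat\Lambda-\Lambda_0\mathsf S\|/\sqrt N=O_P(1/L_{NT})\quad\text{and}\quad\|\hat F-F_0\mathsf S\|/\sqrt T=O_P(1/L_{NT}).\tag{5}$$

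Statement (5) is Theorem 1 of CDG. As there, the relative growth of $N$ and $T$ is unrestricted, and $\mathsf S$ matches the signs of the estimated factors to those of the true ones.

**Remark 1.1:** We outline the proof. For an $N\times T$ matrix $\Delta$, define

$$G(\Delta)=\sum_{i,t}\big[\rho_\tau(u_{it}-\Delta_{it})-\rho_\tau(u_{it})\big],$$

so that $G(\Lambda F'-\Lambda_0F_0')=NT[\mathbb M_{NT}(\theta)-\mathbb M_{NT}(\theta_0)]$. Summing the scalar inequality of Lemma 1 shows that, for every $\Delta$ with entries in $[-B,B]$ and every $Y$,

$$G(\Delta)\ge c\langle Y,\Delta\rangle-c\|Y\|^2+\langle W(Y),\Delta\rangle+\langle W(0)-W(Y),Y\rangle.\tag{6}$$

Here $W(Y)$ is a matrix of independent centered Bernoulli variables. A union bound gives $\|W(Y)\|_{op}\le4\sqrt n$ for all $Y$ in a finite set of rank-one matrices of norm $h$. One of these satisfies $\langle Y,\Delta\rangle\ge h\|\Delta\|_{op}/2$. If $h$ is a large multiple of $\sqrt n$ and $\Delta$ has low rank, the first term in (6) outweighs the others whenever $\|\Delta\|_{op}>6h$. Since $G\le0$ at the estimation error, (4) follows.

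**Remark 1.2:** The table lists what each route uses to bound the error in the common component. All three also use a Hoeffding-type bound, and all end with a perturbation argument such as Lemma 3.

| Task | Chaining (CDG; Liu 2026) | Contraction | This paper |
|---|---|---|---|
| Curvature | Scalar bound on the expected loss | Scalar bound on the expected loss | Scalar bound on the loss (Lemma 1) |
| Uniformity | Local entropy at all scales; chaining inequality | Symmetrization; contraction theorem; one net | One net (Lemma 2) |
| Localization | Peeling; in CDG, also preliminary consistency | Peeling or rescaling | None |

**Remark 1.3:** The same proof recovers two extensions due to Liu (2026). First, it is enough that the densities be at least $\underline{\mathsf f}>0$ on some interval $[-\kappa,\kappa]$, because (3) then holds with $c=\underline{\mathsf f}\min\{1,\kappa/B\}$.

Second, independence is used only once, in (8). Suppose instead that the probability there, with $2\sqrt n$ replaced by any $x>0$, is at most $2e^{-x^2/C_D}$. This is implied by Liu's Assumption A3. Taking $x=2\sqrt{2C_Dn}$ multiplies the bound (4) by $\sqrt{2C_D}$ and doubles the failure probability. The errors in (5) are then $O_P(\sqrt{C_D}/L_{NT})$.

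### 3.2 Selecting the Number of Factors

Fix $k>r$. For $1\le l\le k$, define $\Theta^l$ and $\hat\theta^l=(\hat\Lambda^l,\hat F^l)$ as above, with $l$ factors and compact sets $\mathcal A^l,\mathcal F^l\subset\mathbb R^l$. The spaces are taken to be nonempty. For $l>r$, the space $\Theta^l$ is taken to contain the truth, meaning a point with $\Lambda F'=\Lambda_0F_0'$. CDG arrange this by padding the loadings with zeros, and Liu (2026) makes the matching completion of $F_0$ explicit.

Let $\hat\sigma^k_1\ge\dots\ge\hat\sigma^k_k$ be the diagonal entries of $\hat\Lambda^{k\prime}\hat\Lambda^k/N$. The two estimators of CDG are

$$\hat r_{\rm rank}=\sum_{j=1}^k\mathbf 1\{\hat\sigma_j^k>P_{NT}\},\qquad \hat r_{\rm IC}=\arg\min_{1\le l\le k}\big[\mathbb M_{NT}(\hat\theta^l)+l\,P_{NT}\big].$$

**Theorem 2.** *Let Assumption 1 hold, and let $P_{NT}\to0$ and $P_{NT}L_{NT}^2\to\infty$ as $N,T\to\infty$. Then $P[\hat r_{\rm rank}=\hat r_{\rm IC}=r]\to1$.*

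**Remark 2.1:** This combines Theorems 2 and 3 of CDG. Their Theorem 3 also bounds the densities from above. That this bound can be dropped was observed by Liu (2026, Corollary 1).

## 4 Conclusions

The rate of QFA follows from the same spectral-norm reasoning as the rate of principal components, once the check loss is bounded below by tangents at rank-one matrices. Three matters are outside the scope of the argument:

- *Limit distributions.* Theorem 4 of CDG concerns a different, kernel-smoothed estimator, whose loss is not convex. We do not treat it.
- *Growing rank.* The number of factors is fixed here, as in CDG. We have not optimized the constant in (4) or its dependence on $r$.
- *Computation.* The proof covers every $\theta\in\Theta^r$ with $\mathbb M_{NT}(\theta)\le\mathbb M_{NT}(\theta_0)$. It does not show that any particular algorithm finds such a point.

## Appendix: Proofs

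We use two standard inequalities.

*Hoeffding's inequality* (Hoeffding 1963, Theorem 2). If the $Z_j$ are independent with mean zero, and $Z_j$ takes values in an interval of length $a_j$, then $P[\sum_jZ_j\ge x]\le\exp(-2x^2/\sum_ja_j^2)$ for $x>0$.

*Weyl's inequality* (Horn and Johnson 2013, Section 7.3). The $j$th largest singular values of two matrices $A$ and $D$ of the same size differ by at most $\|A-D\|_{op}$.

### A.1 A Lower Bound for the Objective

**Lemma 1.** *Let $u$ have a distribution function $\mathsf F$ satisfying (3). For $y\in\mathbb R$, put*

$$\psi(y)=\mathbf 1\{\mathsf F(u)\le\tau+cy\}-\tau,\qquad w(y)=\psi(y)-\mathbb E\psi(y).$$

*Then, for every value of $u$, every $\delta\in[-B,B]$ and every $y\in\mathbb R$,*

$$\rho_\tau(u-\delta)-\rho_\tau(u)\ge cy(\delta-y)+w(y)\,\delta+[w(0)-w(y)]\,y.$$

*Proof.* For $s\in[0,B]$ we have $\tau+cs\le\mathsf F(s)$, so $\mathsf F(u)<\tau+cs$ implies $u\le s$. For $s\in[-B,0]$ we have $\mathsf F(s)\le\tau+cs$, so $u\le s$ implies $\mathsf F(u)\le\tau+cs$. Hence, apart from at most one value of $s$, the function $\mathbf 1\{u\le s\}-\tau$ is at least $\psi(s)$ on $[0,B]$ and at most $\psi(s)$ on $[-B,0]$. For either sign of $\delta$, therefore,

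$$\rho_\tau(u-\delta)-\rho_\tau(u)=\int_0^\delta(\mathbf 1\{u\le s\}-\tau)\,ds\ge\int_0^\delta\psi(s)\,ds\ge\psi(0)\,y+\psi(y)(\delta-y).\tag{7}$$

The last step splits the integral at $y$ and uses $\int_a^b\psi\ge\psi(a)(b-a)$. This holds for all real $a,b$ because $\psi$ is non-decreasing.

Since $\mathsf F(u)$ is uniform on $[0,1]$, the mean $\mathbb E\psi(y)$ is the point of $[-\tau,1-\tau]$ nearest to $cy$. In particular, $\mathbb E\psi(0)=0$. By (3), the interval $[-\tau,1-\tau]$ contains $c\delta$, so $\mathbb E\psi(y)$ lies between $cy$ and $c\delta$. Thus $(\delta-y)\,\mathbb E\psi(y)\ge cy(\delta-y)$. Substituting $\psi=w+\mathbb E\psi$ in (7) proves the claim. ∎

Let $w_{it}$ be the function $w$ built from $u_{it}$ and $\mathsf F_{it}$, and let $W(Y)$ be the matrix with entries $w_{it}(Y_{it})$. Summing Lemma 1 over $i,t$ gives (6).

**Lemma 2.** *There is a set $\mathcal R$ of at most $9^{n}$ matrices $xz'$, with unit vectors $x\in\mathbb R^N$ and $z\in\mathbb R^T$, such that $\max_{R\in\mathcal R}\langle A,R\rangle\ge\|A\|_{op}/2$ for every $N\times T$ matrix $A$.*

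*Proof.* In $\mathbb R^p$, take a maximal set of unit vectors with mutual distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so there are at most $9^p$ of them. By maximality, every unit vector is within $1/4$ of the set.

Let $x$ and $z$ range over such sets for $p=N$ and $p=T$. Given unit vectors $a,b$ with $a'Ab=\|A\|_{op}$, choose $x,z$ within $1/4$ of $a,b$. Then

$$\langle A,xz'\rangle=a'Ab+(x-a)'Ab+x'A(z-b)\ge\|A\|_{op}/2.\qquad∎$$

**Proposition 1.** *Let the $u_{it}$ be independent and satisfy (3). Fix an integer $m\ge1$ and a number $h\ge16m\sqrt n/c$. With probability at least $1-e^{-3n}$,*

$$G(\Delta)\ge\frac{ch}4\big(\|\Delta\|_{op}-6h\big)$$

*simultaneously for all $\Delta$ with rank at most $m$ and entries in $[-B,B]$.*

*Proof.* Let $\mathcal Y=\{0\}\cup\{hR:R\in\mathcal R\}$. For fixed $Y\in\mathcal Y$, the entries of $W(Y)$ are independent and centered, and each takes values in an interval of length one. Every $R\in\mathcal R$ has $\|R\|=1$, so Hoeffding's inequality gives

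$$P\big[\langle W(Y),R\rangle\ge2\sqrt n\big]\le e^{-8n}.\tag{8}$$

There are at most $2\cdot81^n\le e^{5n}$ pairs $(Y,R)$, since $n\ge2$. By the union bound and Lemma 2, with probability at least $1-e^{-3n}$,

$$\|W(Y)\|_{op}\le4\sqrt n\le\frac{ch}{4m}\qquad\text{for all }Y\in\mathcal Y.$$

On this event, take any $\Delta$ as in the statement. By Lemma 2, some $Y=hR\in\mathcal Y$ has $\langle Y,\Delta\rangle\ge h\|\Delta\|_{op}/2$. Bound the four terms of (6) in order, using (1) for the last two:

$$G(\Delta)\ge\frac{ch}2\|\Delta\|_{op}-ch^2-\frac{ch}4\|\Delta\|_{op}-\frac{ch^2}2=\frac{ch}4\big(\|\Delta\|_{op}-6h\big).\qquad∎$$

### A.2 Proof of Theorem 1

The remaining lemma is deterministic. Set $\sigma_{Nj}=0$ for $j>r$, and let $\gamma_N=\min_{j\le r}(\sigma_{Nj}-\sigma_{N,j+1})$.

**Lemma 3.** *Let $\hat\theta,\theta_0\in\Theta^r$, suppose $\gamma_N>0$, and put $\varepsilon=\|\hat\Lambda\hat F'-\Lambda_0F_0'\|_{op}/\sqrt{NT}$. Then there is a diagonal sign matrix $\mathsf S$ with*

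$$\frac{\|\hat F-F_0\mathsf S\|}{\sqrt T}\le\frac{3B}{\gamma_N}\sqrt r\,\varepsilon,\qquad\frac{\|\hat\Lambda-\Lambda_0\mathsf S\|}{\sqrt N}\le\Big(1+\frac{3B^2}{2\gamma_N}\Big)\sqrt r\,\varepsilon.$$

*Proof.* Let $A=\Lambda_0F_0'/\sqrt{NT}$ and $\hat A=\hat\Lambda\hat F'/\sqrt{NT}$. Both have spectral norm at most $B/2$, so $\|\hat A'\hat A-A'A\|_{op}\le B\varepsilon$.

For $j\le r$, let $v_j$ and $\hat v_j$ be the $j$th columns of $F_0/\sqrt T$ and $\hat F/\sqrt T$. By (2), they are unit eigenvectors of $A'A$ and $\hat A'\hat A$ for the $j$th largest eigenvalues, $\sigma_{Nj}$ and $\hat\sigma_j$. Weyl's inequality gives $|\hat\sigma_j-\sigma_{Nj}|\le B\varepsilon$.

Put $a_j=\hat v_j'v_j$. All other eigenvalues of $A'A$ are at distance at least $\gamma_N$ from $\sigma_{Nj}$. Expanding $\hat v_j$ in an eigenbasis of $A'A$ therefore gives

$$\gamma_N\sqrt{1-a_j^2}\le\|A'A\hat v_j-\sigma_{Nj}\hat v_j\|=\|(A'A-\hat A'\hat A)\hat v_j+(\hat\sigma_j-\sigma_{Nj})\hat v_j\|\le2B\varepsilon.$$

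Choose $s_j\in\{-1,1\}$ with $s_ja_j=|a_j|$, and let $\mathsf S=\operatorname{diag}(s_1,\dots,s_r)$. Then

$$\|\hat v_j-s_jv_j\|=\sqrt{2(1-|a_j|)}\le\sqrt{2(1-a_j^2)}\le3B\varepsilon/\gamma_N.$$

The $j$th column of $(\hat\Lambda-\Lambda_0\mathsf S)/\sqrt N$ is

$$\hat A\hat v_j-s_jAv_j=(\hat A-A)\hat v_j+A(\hat v_j-s_jv_j),$$

which has norm at most $\varepsilon+3B^2\varepsilon/(2\gamma_N)$. Summing squares over $j$ gives both bounds. ∎

*Proof of Theorem 1.* The matrix $\hat\Delta=\hat\Lambda\hat F'-\Lambda_0F_0'$ has rank at most $2r$ and entries in $[-B,B]$. Since $\theta_0\in\Theta^r$, we have $G(\hat\Delta)\le0$. Proposition 1, with $m=2r$ and $h=32r\sqrt n/c$, then gives $\|\hat\Delta\|_{op}\le6h$ with probability at least $1-e^{-3n}$. This is (4).

On the same event, $\varepsilon\le192\sqrt2\,r/(cL_{NT})$. By Assumption 1(i), $\gamma_N$ has a positive limit. Lemma 3 now gives (5). ∎

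### A.3 Proof of Theorem 2

Enlarge $B$ so that $|\lambda'f|\le B/2$ on every $\mathcal A^l\times\mathcal F^l$, and choose $c$ accordingly. Each $\hat\Delta^l=\hat\Lambda^l\hat F^{l\prime}-\Lambda_0F_0'$ then has entries in $[-B,B]$ and rank at most $m=k+r$. Put

$$h_1=16m\sqrt n/c,\qquad h_2=\sqrt{NT\sigma_{Nr}}/12.$$

Then $h_1^2/(NT)=O(L_{NT}^{-2})=o(P_{NT})$, and $h_2\ge h_1$ for large $N,T$. We work on the event where Proposition 1 holds for both $h_1$ and $h_2$. It has probability at least $1-2e^{-3n}$.

*Rank minimization.* Since $\Theta^k$ contains the truth, $G(\hat\Delta^k)\le0$, and so $\|\hat\Delta^k\|_{op}\le6h_1$. By the normalization and Weyl's inequality,

$$\Big|\sqrt{\hat\sigma_j^k}-\sqrt{\sigma_{Nj}}\Big|\le 6h_1/\sqrt{NT}\qquad\text{for }j\le k.$$

Thus $\hat\sigma_j^k=\sigma_j+o(1)$ for $j\le r$, and $\hat\sigma_j^k=o(P_{NT})$ for $j>r$. Hence $\hat r_{\rm rank}=r$ for large $N,T$.

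*Information criterion.* Since $\mathbb M_{NT}(\hat\theta^r)\le\mathbb M_{NT}(\theta_0)$, the criterion at $l$ minus the criterion at $r$ is at least

$$D_l=G(\hat\Delta^l)/(NT)+(l-r)P_{NT}.$$

For $l>r$, Proposition 1 with $h_1$ gives $D_l\ge P_{NT}-3ch_1^2/(2NT)$.

For $l<r$, the $r$th singular value of $\hat\Lambda^l\hat F^{l\prime}$ is zero, so Weyl's inequality gives $\|\hat\Delta^l\|_{op}\ge\sqrt{NT\sigma_{Nr}}=12h_2$. Proposition 1 with $h_2$ then gives $D_l\ge c\sigma_{Nr}/96-rP_{NT}$.

Both lower bounds are positive for large $N,T$, so $\hat r_{\rm IC}=r$. ∎
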